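# Sharp Limits of Gibbsian Polar Slice Sampling for Independent Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbsian polar slice sampling (GPSS) has been recommended for heavy-tailed distributions. We determine its relaxation time, up to constant factors, for targets with $d$ i.i.d. coordinates whose density $e^{-v}$ is symmetric, smooth and heavy-tailed and satisfies two monotonicity conditions. For large $d$ the order is $d/v'(R_d)^2$, where $R_d$ is the typical norm of a sample. For Student coordinates with $\alpha$ degrees of freedom this gives $d^{1+2/\alpha}$ if $\alpha<2$, $d^2\log d$ if $\alpha=2$, and $d^2$ if $\alpha>2$. Ideal polar slice sampling has order $d^2$ for every $\alpha$.

The lower bound holds for every sampler, reversible or not, that moves in a uniformly random plane through the origin and the current state and preserves the joint law of state and plane. GPSS is therefore optimal in this class. For $\alpha<2$ we also prove a lower bound of order $d^{1+2/\alpha}$ in total variation, for all posteriors whose density with respect to such a Student prior is at most a fixed constant.

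## 1. Introduction

Independent heavy-tailed priors are common in Bayesian inference, and the resulting posteriors are difficult for Markov chain Monte Carlo (MCMC). Let $\nu$ be a target distribution on $\mathbb R^d$ with density $\varrho$. Write $|\cdot|$ for the Euclidean norm and set
$$\varrho^{(1)}(x)=|x|^{d-1}\varrho(x).$$
From a state $x$, *polar slice sampling* (PSS; Roberts & Rosenthal, 2002) draws a threshold $t$ uniformly from $(0,\varrho^{(1)}(x))$. It then draws a radius $r$ and a direction $\theta\in\mathbb S^{d-1}$ jointly uniformly subject to $\varrho^{(1)}(r\theta)>t$. The second step is rarely practical. Schär, Habeck and Rudolf (2023) replaced it by separate direction and radius updates, which gives *Gibbsian polar slice sampling* (GPSS).

They observed excellent performance on the rotationally invariant Cauchy distribution and suggested posteriors with Cauchy priors as an application. They also raised the question of quantitative guarantees that would show how much of the behavior of PSS survives the splitting. For rotationally invariant targets the answer is favorable. Rudolf and Schär (2026) prove, for instance, that the spectral gap of GPSS is at least $1/24$ for the spherical Student distribution with three degrees of freedom, in every dimension.

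We answer the question for independent heavy-tailed coordinates, where the outcome is different. With the same Student marginals made independent, the gap has order $d^{-2}$, although the target is still centered and isotropic. With independent Cauchy coordinates it has order $d^{-3}$, a factor $d$ below that of PSS. These rates cannot be improved by refining the updates on the great circle and the ray.

The obstruction is geometric. One iteration of GPSS stays in a random two-dimensional plane. When one coordinate of the state is large, this plane almost determines the line through the state, which can be recovered by $\ell^1$-minimization. A valid move within the plane must therefore end close to the same line.

Section 2 recalls GPSS and defines the class of planar samplers. Section 3 states the results, and Section 4 lists other mechanisms covered by the lower bounds. We discuss earlier work in Section 5, evaluate the rates in Section 6 and conclude in Section 7. The proofs are in the appendices.

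## 2. Gibbsian Polar Slice Sampling and Planar Samplers

From $x=r\theta$, each variant of GPSS draws $t$ as in PSS, then a new direction $\theta'$, and then a new radius.

### Variant 1

The direction $\theta'$ is uniform on $\{\vartheta\in\mathbb S^{d-1}:\varrho^{(1)}(r\vartheta)>t\}$. The new radius is uniform on $\{s>0:\varrho^{(1)}(s\theta')>t\}$.

### Variant 2

A unit vector $y\perp\theta$ is drawn uniformly, which determines the plane $\Pi=\operatorname{span}(\theta,y)$. The direction $\theta'$ is uniform on
$$S=\{\vartheta\in\Pi\cap\mathbb S^{d-1}:\varrho^{(1)}(r\vartheta)>t\}.$$
The radius update is unchanged.

### Variant 3: The Implemented Algorithm

The great circle $\Pi\cap\mathbb S^{d-1}$ is cut open at a uniform point, which turns it into a bracket around $\theta$. Uniform proposals are drawn from the bracket until one lies in $S$. Each rejected proposal replaces the endpoint on its side of $\theta$. The radius is updated by the stepping-out and shrinkage procedure of Neal (2003), with initial interval length $w>0$.

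### Planar Samplers

Given a state $X_0$, draw an independent $Z\sim\mathcal N_d(0,I_d)$ and put $\Pi=\operatorname{span}(X_0,Z)$. A *planar sampler for* a distribution $\mu$ chooses $X_1\in\Pi$ by any randomized rule such that
$$X_0\sim\mu\quad\Longrightarrow\quad (X_1,\Pi)\ \text{has the same law as}\ (X_0,\Pi). \tag{1}$$
It need not be reversible, and it may do unlimited work inside the plane. For the product targets below, variants 2 and 3 are planar (Lemma B.4).

## 3. Theoretical Limits

For a kernel $P$ with invariant distribution $\mu$, let $\|P\|$ be its operator norm on the mean-zero functions in $L^2(\mu)$. The *relaxation time* and the *integrated autocorrelation time* of a function $f$ are
$$\operatorname{rel}(P)=\frac1{1-\|P\|},\qquad \operatorname{IAT}_P(f)=1+2\sum_{n\ge1}\operatorname{Corr}(f(X_0),f(X_n)),$$
where the chain is stationary. If $\operatorname{rel}(P)<\infty$, then $\operatorname{IAT}_P(f)\le2\operatorname{rel}(P)$ for all non-constant $f\in L^2(\mu)$.

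**Assumption A.** The density of $\nu$ is $\varrho(x)=\prod_{i=1}^dp(x_i)$, where $p=e^{-v}$ is a fixed probability density such that

1. $v$ is even and twice continuously differentiable, with $M:=\sup|v''|<\infty$;
2. $\psi(u):=uv'(u)$ is non-decreasing on $[0,\infty)$;
3. $v'(u)$ is non-increasing for large $u$ and tends to $0$.

The last condition makes the tails heavier than exponential. Define $R=R_d$ and $\tau_d$ by
$$h(u):=\int\min\{s^2/u^2,1\}\,p(s)\,ds,\qquad h(R_d)=\frac1d,\qquad \tau_d:=\frac{d}{v'(R_d)^2}=\frac{dR_d^2}{\psi(R_d)^2}.$$
By Lemma A.1, $R_d$ is comparable to the median of $|X|$ for $X\sim\nu$.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Unless stated otherwise, they and the meaning of "large $d$" depend only on $p$.

**Theorem 3.1.** *Let Assumption A hold and let $d$ be large. Every planar sampler $P$ for $\nu$ satisfies*
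$$\operatorname{rel}(P)\ge c\,\tau_d.$$
*Moreover, there is a function $f:\mathbb R^d\to[0,1]$, depending only on $|x_1|/|x|$, such that $\operatorname{IAT}_P(f)\ge c\,\tau_d$ for every planar sampler with finite relaxation time.*

The second assertion rules out a non-reversible speed-up that the operator norm might fail to detect. GPSS attains the bound without tuning.

**Theorem 3.2.** *Let Assumption A hold and let $d$ be large. Each of the three variants of GPSS, with any $w>0$, satisfies $\operatorname{rel}(P)\le C\tau_d$. Hence, for variants 2 and 3,*
$$\operatorname{rel}(P)\asymp\sup_f\operatorname{IAT}_P(f)\asymp\tau_d.$$

The function in Theorem 3.1 is supported on a set of small probability. For sufficiently heavy tails, however, the obstruction affects the bulk of the distribution. It then also survives multiplication by a bounded likelihood.

**Theorem 3.3.** *Let Assumption A hold with $\sup\psi<3$, and fix $\kappa\ge1$. There are $c>0$ and $d_0$, depending only on $p$ and $\kappa$, with the following property. For $d\ge d_0$ and every probability measure $\mu\le\kappa\nu$, there is a set $B$ with $\mu(B)\ge c$ such that every planar sampler $P$ for $\mu$ satisfies*
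$$\|\mu(\cdot\mid B)P^n-\mu\|_{\mathrm{TV}}\ge\tfrac14\qquad\text{for all }n\le c\,dR_d^2.$$

No smoothness, symmetry or independence is required of $\mu$. For $\mu=\nu$ the order is sharp by Theorem 3.2. Finally, we compare GPSS with the sampler that it imitates.

**Proposition 3.4.** *If Assumption A holds, $\psi$ is bounded and $d$ is large, then the relaxation time of PSS is of order $d^2$.*

For bounded $\psi$, passing from PSS to the implemented GPSS thus costs a factor of order $R_d^2/d$. Since $R_d^2/d\to\int u^2p(u)\,du$, this loss is bounded if and only if $p$ has finite variance.

## 4. Alternative Transition Mechanisms

Schär et al. (2023, Section 4) point out that their two updates can be replaced by other invariant moves. Property (1) persists for any updates on the random great circle and on the ray that preserve the corresponding conditional distributions. It also persists if these updates are repeated in the same plane, or replaced by an exact draw from the law of $X_0$ given $\Pi$. None of these changes improves the order $\tau_d$.

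Many other methods are planar. Suppose that a reversible sampler moves within $\operatorname{span}(x,Z)$ and almost surely either stays at $x$ or leaves the line $\mathbb Rx$. Whenever it moves, $\Pi=\operatorname{span}(X_0,X_1)$, so (1) follows from reversibility. This covers:

- random walk Metropolis with spherically symmetric increments, however heavy their tails;
- hit-and-run and its reversible slice sampling versions;
- the centered isotropic forms of elliptical slice sampling (Murray et al., 2010), mixed pCN (Kamatani, 2018) and the stereographic projection sampler (Yang et al., 2024).

The lower bounds do not cover variant 1, gradient methods or coordinate-wise methods. In particular, they do not say that product targets are intrinsically hard: the random scan Gibbs sampler has relaxation time $d$ for them.

## 5. Related Work

Schär et al. (2023) prove invariance for variants 1 and 2 and convergence, without a rate, for variant 2. Rudolf and Schär (2024) obtain a dimension-independent gap for PSS. The closest result to ours is that of Rudolf and Schär (2026), who use a comparison theorem of Power et al. (2024) to obtain such gaps for GPSS. These gap estimates assume rotational invariance, under which the direction update always accepts its first proposal. Dimension-dependent rates for other heavy-tailed samplers appear in Kamatani (2018) and Milinanni et al. (2026). We are not aware of earlier matching bounds for GPSS without rotational invariance, or of a lower bound for all planar samplers on heavy-tailed products.

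Standard random walk samplers are not geometrically ergodic for heavy tails (Jarner & Tweedie, 2003). Andrieu et al. (2023) derive subgeometric bounds for random walk Metropolis on heavy-tailed products. The scale $d^{1/\alpha}$ already occurs there and in the functional inequalities of Barthe et al. (2005) and Cattiaux et al. (2010). Radial moves as a supplement to local samplers were proposed by Thompson (2011) and studied by Ostmeyer (2024).

Our proofs borrow four ideas.

- Minimizing the $\ell^1$-norm over a subspace with one coordinate fixed is a method of Spielman et al. (2012) for finding sparse vectors, analyzed further by Demanet and Hand (2014). We use it to construct an obstruction to sampling.
- The resolvent argument in Lemma B.1 follows Kipnis and Varadhan (1986).
- Proposition B.6 combines a local Poincaré inequality with an integration by parts in the tails, as in Bakry et al. (2008).
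- Proposition B.9 is a polar version of the smoothing method of Andrieu and Power (2026).

The versions needed here are proved in full.

## 6. Examples

All of the following densities satisfy Assumption A. For the Student density with $\alpha$ degrees of freedom, $\psi(u)=(\alpha+1)u^2/(\alpha+u^2)$. The order of $h(u)$ is then $u^{-\alpha}$, $u^{-2}\log u$ or $u^{-2}$, according to whether $\alpha<2$, $\alpha=2$ or $\alpha>2$.

| Coordinate density | Order of $R_d^2$ | Relaxation time of variants 2 and 3 |
|---|---|---|
| Student, $\alpha<2$ | $d^{2/\alpha}$ | $d^{1+2/\alpha}$ |
| Student, $\alpha=2$ | $d\log d$ | $d^2\log d$ |
| Student, $\alpha>2$ | $d$ | $d^2$ |
| $\propto\exp(-\log^2(1+u^2))$ | $d$ | $d^2/\log^2d$ |
| $\propto\exp(-(1+u^2)^{\beta/2})$, $0<\beta<1$ | $d$ | $d^{2-\beta}$ |

Theorem 3.3 applies to the first row. Take independent standard Cauchy priors and any likelihood whose supremum is at most a fixed multiple of its prior mean. Then every planar sampler for the posterior needs at least $c\,d^3$ iterations from some warm start.

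## 7. Discussion

Under Assumption A, GPSS has a spectral gap in all large dimensions, and the order of this gap is the best possible among planar samplers. Its dimension independence for spherical Student distributions does not extend to independent Student coordinates. To improve the order, a sampler has to use more than one isotropic random direction per iteration, or choose that direction differently.

All our bounds count iterations. Theorem 3.2 does not bound the number of density evaluations spent on stepping out. We also make no claim of a total variation lower bound when $\sup\psi\ge3$.

## A. Tail Estimates

Assumption A is in force from now on. Put $V=-\log\varrho$ and $\bar F(u)=2\int_u^\infty p$. The density $p$ is non-increasing on $[0,\infty)$, the derivative $v'$ is bounded, and $0\le\psi(u)\le Mu^2$. Integrating $v'(s)=\psi(s)/s$ gives
$$K^{-\psi(Ku)}\le\frac{p(Ku)}{p(u)}\le K^{-\psi(u)},\qquad u>0,\ K\ge1. \tag{2}$$
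Integrability of $p$ therefore forces $\sup\psi>1$. Fix $u_0\ge1$ and $\delta\in(0,1]$ such that, on $[u_0,\infty)$, we have $\psi\ge1+\delta$ and $v'$ is non-increasing.

**Lemma A.1.**

(i) *For $u\ge u_0$ and $K\ge1$,*
$$\psi(Ku)\le K\psi(u),\qquad \bar F(Ku)\le K^{-\delta}\bar F(u),\qquad h(Ku)\le3K^{-\delta}h(u).$$

(ii) *If $\xi$ has $n$ independent coordinates with density $p$, then*
$$\mathbb P(|\xi|>u)\le nh(u),\qquad \mathbb P(|\xi|\le u)\le e^{1-nh(u)/2}.$$

(iii) *We have $c\sqrt d\le R\le Cd^{1/\delta}$. If $p$ has finite variance, then $R\asymp\sqrt d$. Otherwise $\psi\le3$. In both cases $\psi(KR)$ and $v(KR)$ are $o(\sqrt d)$ for each fixed $K$.*

*Proof.* (i) The first bound follows from the monotonicity of $v'$ and the second from (2). Since $u^2h(u)=\int_0^u2s\bar F(s)\,ds$ and $\bar F\le h$,
$$(Ku)^2h(Ku)\le u^2h(u)+h(u)\int_u^{Ku}2s(u/s)^\delta ds\le3K^{2-\delta}u^2h(u).$$

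(ii) Let $H=\sum_i\min\{\xi_i^2/u^2,1\}$. Then $H\ge1$ if $|\xi|>u$, and $H\le1$ otherwise. Apply Markov's inequality to $H$ and to $e^{-H}$, using $e^{-s}\le1-s/2$ on $[0,1]$.

(iii) The function $u^2h(u)$ increases to the variance of $p$. Together with (i), this gives the bounds on $R$. If $\psi$ exceeds $3$ somewhere, the variance is finite by (2). With finite variance, the last claim follows from $v'\to0$. With $\psi\le3$, it follows from $v(u)\le C+3\log u$ for $u\ge1$. ∎

## B. Proofs

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the stationary law.

### B.1. The Lower Bounds

We first show that a function is slow if it can be estimated from the plane alone.

**Lemma B.1.** *Let $P$ be a planar sampler for $\mu$, with stationary chain $(X_n)$. Let $f\in L^2(\mu)$ be non-constant, and suppose $\mathbb E(f(X_0)-\hat f(\Pi))^2\le\varepsilon^2$ for some function $\hat f$. Then*

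(i) $\operatorname{rel}(P)\ge\operatorname{Var}_\mu(f)/(2\varepsilon^2)$;

(ii) $\operatorname{IAT}_P(f)\ge\operatorname{Var}_\mu(f)/\varepsilon^2-1$, *provided that* $\operatorname{rel}(P)<\infty$;

(iii) $\mathbb E(f(X_n)-f(X_0))^2\le81n\varepsilon^2$ *for all $n\ge1$.*

*Proof.* Assume that $f$ is centered. Put $e_j=f(X_j)-\hat f(\Pi)$ for $j=0,1$, and
$$D(g)=\langle g,(I-P)g\rangle=\tfrac12\mathbb E(g(X_1)-g(X_0))^2.$$
By (1), $\mathbb E[g(X_0)e_0]=\mathbb E[g(X_1)e_1]$. Hence, for all $g\in L^2(\mu)$,
$$\langle g,(I-P)f\rangle=\mathbb E[g(X_0)(e_0-e_1)]=\mathbb E[(g(X_1)-g(X_0))e_1]\le\varepsilon\sqrt{2D(g)}. \tag{3}$$
Taking $g=f$ gives $D(f)\le2\varepsilon^2$, which implies (i).

For (ii), take $g=(I-P^*)^{-1}f$. The left side of (3) is then $\|f\|^2$, and
$$D(g)=\sum_{n\ge0}\langle f,P^nf\rangle=\tfrac12\|f\|^2(\operatorname{IAT}_P(f)+1).$$

For (iii), let $g$ solve $(n^{-1}I+I-P)g=(I-P)f$. By (3),
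$$\|g\|^2/n+D(g)\le\varepsilon\sqrt{2D(g)},$$
so $D(g)\le2\varepsilon^2$ and $\|g\|^2\le2n\varepsilon^2$. The function $F=f-g$ satisfies $(I-P)F=g/n$. Therefore
$$f(X_n)-f(X_0)=g(X_n)-g(X_0)-\frac1n\sum_{j<n}g(X_j)+\sum_{j<n}\big(F(X_{j+1})-PF(X_j)\big).$$
The last sum has orthogonal terms, each with second moment at most $2D(F)\le16\varepsilon^2$. The $L^2$-norm of the right side is thus at most $(3\sqrt2+4)\sqrt n\,\varepsilon\le9\sqrt n\,\varepsilon$. ∎

We now construct the estimator. Write $x=(x_1,\xi)$ and set
$$q(x)=|\xi|/|x_1|,\qquad G(s)=\nu(q\le s).$$
By exchangeability, $x_1^2/|x|^2$ has mean $1/d$. Markov's inequality gives
$$G(s)\le(1+s^2)/d. \tag{4}$$
Let $\hat z$ minimize the $\ell^1$-norm $|\cdot|_1$ on the line $\{z\in\Pi:z_1=1\}$. If the minimizers form a segment, take its midpoint. Then $\hat q:=q(\hat z)$ depends only on $\Pi$.

Call $\xi$ *regular* if
$$|\xi|\ge c_0\sqrt d\qquad\text{and}\qquad\#\{i:|\xi_i|\le t\}\ge c_0\,d\,t\quad\text{for all }t\in[d^{-1/2},1].$$
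For a small enough $c_0>0$ and large $d$, the $\nu$-probability that $\xi$ is not regular is at most $e^{-c\sqrt d}$. This follows from the binomial Chernoff bound, applied to $\#\{i:|\xi_i|\ge1\}$ and to $\#\{i:|\xi_i|\le t\}$ for the dyadic $t\in[d^{-1/2}/2,1]$.

In the next two statements $K\ge2$ is fixed, and constants may depend on it.

**Lemma B.2.** *Fix $x$ with $\xi$ regular and $q(x)\le2K$, and let $\Pi=\operatorname{span}(x,Z)$. Then $\Delta:=|x_1|\,|\hat q-q(x)|$ satisfies*
$$\mathbb P(\Delta>C\lambda/\sqrt d)\le Ce^{-c\lambda},\qquad1\le\lambda\le d.$$

*Proof.* Write $Z=(Z_1,Z')$ and $\eta=Z'-Z_1\xi/x_1$. The line $\{z\in\Pi:z_1=1\}$ consists of the points $(1,(\xi+t\eta)/x_1)$. Thus $\hat z$ corresponds to a minimizer $\hat t$ of the convex function $J(t)=|\xi+t\eta|_1$.

Let $t\in[d^{-1/2},1]$. Since $|\xi|_1\le2K\sqrt d\,|x_1|$,
$$J(\pm t)-J(0)\ge|\xi\pm tZ'|_1-|\xi|_1-2Kt\sqrt d\,|Z_1|.$$
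The quantity $\mathbb E|\xi_i\pm tZ'_i|-|\xi_i|$ is always non-negative, and it is at least $ct$ when $|\xi_i|\le t$. Regularity gives
$$\mathbb E|\xi\pm tZ'|_1-|\xi|_1\ge c\,d\,t^2.$$
The map $Z'\mapsto|\xi\pm tZ'|_1$ is $t\sqrt d$-Lipschitz. By Gaussian concentration, both $J(t)$ and $J(-t)$ exceed $J(0)$ with probability at least $1-Ce^{-cdt^2}$. In that case $|\hat t|<t$ by convexity.

The variable $N=\xi\cdot\eta/|\xi|$ is centered Gaussian with variance at most $1+4K^2$, and $|\eta|\le(1+2K)|Z|$. So, outside an event of probability $Ce^{-c\lambda}$,
$$|\hat t|\le\sqrt{\lambda/d},\qquad|N|\le\sqrt\lambda,\qquad|\eta|^2\le Cd.$$
When these bounds hold,
$$\Delta=\big||\xi+\hat t\eta|-|\xi|\big|\le2|\hat tN|+\hat t^2|\eta|^2/|\xi|\le C\lambda/\sqrt d.\qquad∎$$

Fix $K_0$ with $3K_0^{-\delta}\le1/2$. By Lemma A.1, $\nu(|\xi|\le K_0R)\ge1/2$ for large $d$. Consequently
$$G(1)\ge\tfrac12\bar F(K_0R)\ge K_0R\,p(2K_0R)\ge e^{-o(\sqrt d)}. \tag{5}$$

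**Proposition B.3.** *Let $s\ge1$ and $a\ge1/(4\psi(R))$, with $s+2a\le K$. Let $\phi$ equal $1$ on $[0,s]$, vanish on $[s+a,\infty)$ and be linear in between. For large $d$ and $X_0\sim\nu$,*
$$\mathbb E\big(\phi(q(X_0))-\phi(\hat q)\big)^2\le\frac{C\,G(s+2a)}{a^2dR^2}.$$

*Proof.* Suppose first that $q>2K$. The difference vanishes unless $\hat q<K$. The first coordinate of any unit vector in $\Pi=\operatorname{span}(\theta,y)$ has square at most $\theta_1^2+y_1^2$. So $\hat q<K$ forces
$$y_1^2>(1+K^2)^{-1}-(1+4K^2)^{-1}.$$
Given $X_0$, this has probability at most $Ce^{-cd}$, by concentration on the unit sphere of $\theta^\perp$.

Now suppose that $q\le2K$. By Lemma B.2, outside an event of probability $Ce^{-c\sqrt d}$, the vector $\xi$ is regular and $\Delta\le1$. Then
$$|\hat q-q|\le2K/(c_0\sqrt d)\le a,$$
because $\psi(R)=o(\sqrt d)$. The difference therefore vanishes unless $q\le s+2a$, and it is always at most $\Delta/(a|x_1|)$. Integrating the tail bound of Lemma B.2 gives $\mathbb E[\Delta^2\mathbf 1_{\Delta\le1}\mid X_0]\le C/d$ on this set of states. Hence the expectation in question is at most
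$$\frac C{a^2d}\int_E x_1^{-2}\,d\nu+Ce^{-c\sqrt d},\qquad E=\{q\le s+2a,\ |\xi|\ge c_0\sqrt d\}.$$
The second term is negligible by (5) and $R\le Cd^{1/\delta}$. It remains to show that
$$\int_Ex_1^{-2}\,d\nu\le C\,G(s+2a)/R^2.$$

On $E$ we have $|x_1|\ge c_0\sqrt d/K\ge u_0$. This settles the finite variance case, where $R\asymp\sqrt d$.

Otherwise $\psi\le3$, and only the range $u_0\le|x_1|\le R$ needs attention. For $u$ in this range, (2) and Lemma A.1(i) give
$$p(u)\le(R/u)^3p(R),\qquad h(Ku)\ge\frac{h(u)}{K^2}\ge\frac{(R/u)^\delta}{3K^2d}.$$
By Lemma A.1(ii), the contribution of this range is at most
$$2\int_{u_0}^Ru^{-2}p(u)\,\nu(|\xi|\le Ku)\,du\le\frac{Cp(R)}R\int_1^\infty k^3e^{-ck^\delta}dk\le\frac{Cp(R)}R.$$
Finally, (2) and (5) give $G(1)\ge cRp(R)$ when $\psi\le3$. ∎

**Proof of Theorem 3.1.** We look for a short interval on which $G$ grows by a bounded factor. Put $L=2K_0R$. By Lemma A.1(i),
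$$\nu(q\le2,\ |x_1|\le L)\ge\tfrac12\big(\bar F(L/2)-\bar F(L)\big)\ge c\bar F(L).$$
Since $\nu(q\le2,\ |x_1|>L)\le\bar F(L)$, the left side is at least $cG(2)$. Substituting $x_1\mapsto2x_1$ and using (2), we obtain
$$G(1)\ge2^{1-\psi(2L)}\,\nu(q\le2,\ |x_1|\le L)\ge e^{-C\psi(R)}G(2).$$
Divide $[1,2]$ into $\lceil\psi(R)\rceil$ intervals of equal length $2a$. One of them, say $[s,s+2a]$, satisfies $G(s+2a)\le CG(s)$.

Let $f=\phi(q)$ be the function from Proposition B.3, with $K=2$. It equals $1$ with probability $G(s)$. By (4), it vanishes with probability at least $1/2$. Hence $\operatorname{Var}_\nu(f)\ge G(s)/2$. Since $a^2dR^2\asymp\tau_d$,
$$\mathbb E(f(X_0)-\phi(\hat q))^2\le C\operatorname{Var}_\nu(f)/\tau_d.$$
As $\tau_d\to\infty$, parts (i) and (ii) of Lemma B.1 finish the proof. ∎

**Proof of Theorem 3.3.** Constants may now depend on $\kappa$. Let $\psi_*=\sup\psi<3$. By (2),
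$$\frac1d=h(R)\le\bar F(R)+\frac{2Rp(R)}{3-\psi_*}\le C\bar F(R).$$
For fixed $\epsilon\in(0,1)$ and large $d$, Lemma A.1 therefore gives
$$\nu\big(\max_i|x_i|\le\epsilon R\big)\le\exp(-c\epsilon^{-\delta}),\qquad\nu(|x|>R/\epsilon)\le3\epsilon^\delta.$$
Choose $\epsilon$ so that the two bounds sum to at most $1/(2\kappa)$. Set $s=\epsilon^{-2}$, $a=1$ and $K=s+2$. Define $q_i$ and $\hat q_i$ like $q$ and $\hat q$, with coordinate $i$ in place of coordinate $1$. Then $\mu(\min_iq_i\le s)\ge1/2$.

Let $j=\lfloor d/(2\kappa(1+K^2))\rfloor$. Averaging over all index sets of size $j$ yields a set $\mathcal I$ such that
$$B=\{\min_{i\in\mathcal I}q_i\le s\}\quad\text{satisfies}\quad\mu(B)\ge\frac j{2d}\ge c.$$
The function $f=\max_{i\in\mathcal I}\phi(q_i)$ equals $1$ on $B$, and $\mu(f=0)\ge1/2$ by (4). Put $\hat f=\max_{i\in\mathcal I}\phi(\hat q_i)$. For $X_0\sim\mu$, Proposition B.3 and (4) give
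$$\mathbb E(f(X_0)-\hat f)^2\le\kappa j\,\frac{CG(K)}{dR^2}\le\frac C{dR^2}.$$
By Lemma B.1(iii), $\mathbb P(f(X_n)=0\mid X_0\in B)\le Cn/(dR^2)$. This is at most $1/4$ for $n\le c\,dR^2$, whereas $\mu(f=0)\ge1/2$. ∎

### B.2. The Upper Bound

Let $X=r\theta\sim\nu$, let $T$ be the threshold, and let $\Pi$ be the random plane. Given these, let $o$ be a uniform cut point on the great circle. Let $\mathcal J$ be the connected component of $S\setminus\{o\}$ that contains $\theta$. On this probability space define the orthogonal projections
$$U_R=\mathbb E[\,\cdot\mid T,\theta],\qquad A=\mathbb E[\,\cdot\mid r,T,\Pi,o,\mathcal J].$$
For $f\in L^2(\nu)$ put
$$\mathcal E(f)=\|f-U_Rf\|^2+\|f-Af\|^2.$$

**Lemma B.4.** *Variants 2 and 3 are planar samplers for $\nu$. All three variants satisfy*
$$\operatorname{rel}(P)\le6\sup_f\frac{\operatorname{Var}_\nu(f)}{\mathcal E(f)}.$$

*Proof.* The derivative of $s\mapsto\log\varrho^{(1)}(e^s\theta)$ is $d-1-\sum_i\psi(e^s\theta_i)$. It is non-increasing and, for almost every $\theta$, eventually negative. The radial slices are therefore bounded intervals. Stepping out covers such an interval, and shrinkage removes no part of it. So the radius update is exact and acts as $U_R$ in all variants.

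If $\theta$ is uniform on the sphere, then given $\Pi$ it is uniform on the great circle. It follows that, under our stationary law and given $(\Pi,o)$, the triple $(r,\theta,T)$ is uniform on $\{0<t<\varrho^{(1)}(r\theta)\}$, with arc length as the measure for $\theta$. The exact radius and direction updates preserve this law.

Shrinkage preserves it too, by the argument of Neal (2003). It terminates almost surely because $S$ is open. Along a transition between two points of $S$, no rejected proposal lies between them in the cut circle. The same rejections thus produce the same brackets from either point, and the transition density is symmetric. This proves (1).

Let $U_D$ be the operator of the direction update, acting on functions $g(x,t)$. Every bracket meets $S\setminus\{o\}$ in a union of whole components. Hence, in variants 2 and 3, the new direction is uniform within the component that it reaches. Replacing $g$ by $Ag$ does not change its expectation after the update, so Jensen's inequality gives
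$$\|U_Dg\|\le\|Ag\|.$$
For variant 1 the same bound follows from $U_Dg=\mathbb E[Ag\mid r,T]$.

Since $Pf=\mathbb E[U_DU_Rf\mid X]$, we obtain
$$\|f\|^2-\|Pf\|^2\ge\|f-U_Rf\|^2+\|(I-A)U_Rf\|^2\ge\mathcal E(f)/3.$$
The last step uses $\|f-Af\|\le\|f-U_Rf\|+\|(I-A)U_Rf\|$. The claim follows from $1-\|P\|\ge(1-\|P\|^2)/2$. ∎

We need a standard one-dimensional Hardy inequality.

**Lemma B.5.** *Let $L\in(0,\infty]$, and suppose that $\int_u^Lp\le a(u)p(u)$ on $[0,L)$. Every bounded locally Lipschitz function $g$ satisfies*
$$\int_{-L}^L(g-g(0))^2p\le4\int_{-L}^La(|u|)^2g'(u)^2p(u)\,du.$$

*Proof.* By Fubini's theorem, $\int_0^L(g-g(0))^2p\le2\int_0^L|g-g(0)|\,|g'|\,ap$. Apply the Cauchy–Schwarz inequality, and argue in the same way on $(-L,0]$. ∎

Because of its tails, $\nu$ satisfies no ordinary Poincaré inequality. Adding the derivative along rays restores one.

**Proposition B.6.** *For large $d$, every bounded function $g$ that is locally Lipschitz on $\mathbb R^d\setminus\{0\}$ satisfies*
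$$\operatorname{Var}_\nu(g)\le\frac C{\psi(R)^2}\Big(R^2\|\nabla g\|^2+\|x\cdot\nabla g\|^2\Big).$$

*Proof.* Assume that the right side is finite. Multiplying $g$ by a smooth cutoff $\chi(|x|/n)$ changes each term by $o(1)$ as $n\to\infty$. We may therefore assume that $g$ is constant outside a ball. Put
$$L=KR,\qquad\gamma=\frac1{\psi(L)-1},\qquad\ell=\gamma L\ge\frac1{v'(L)}\ge c,$$
where the constant $K\ge1$ is chosen below. Subtract a constant from $g$ so that its integral over $Q=[-L,L]^d$ vanishes.

*The cube.* On $[u_0,L]$ we have $v'\ge1/\ell$. Hence $\int_u^Lp\le C\ell p(u)$ on $[0,L]$. Lemma B.5 and tensorization of the variance give
$$\int_Qg^2d\nu\le C\ell^2\|\nabla g\|^2. \tag{6}$$

*A vector field.* Define
$$\zeta(u)=\begin{cases}u^2/L^2-\beta,&|u|\le L,\\ \gamma(\psi(u)-1),&|u|>L,\end{cases}$$
where $\beta$ is chosen so that $\int\zeta p=0$. Since $(up)'=(1-\psi)p$, this means
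$$\beta\,(1-\bar F(L))=2\gamma Lp(L)+L^{-2}\int_{-L}^Lu^2p(u)\,du.$$
We have $\gamma\le1/\delta$, and $h(L)\ge\frac23Lp(L)$ by monotonicity of $p$. Thus $\beta\le Ch(L)\le CK^{-\delta}/d$, with $C$ independent of $K$. Fix $K$ so that $d\beta\le1/4$. For large $d$, Lemma A.1(iii) also gives $\beta\le\gamma$.

Let $b(u)=p(u)^{-1}\int_u^\infty\zeta p$. This function is odd, satisfies $(bp)'=-\zeta p$, and equals $\gamma u$ for $|u|\ge L$. We claim that
$$0\le b(u)\le C\gamma u,\qquad0\le u\le L. \tag{7}$$
On this interval $bp$ starts at $0$, first increases, then decreases, and ends at a positive value. So it is non-negative. For $u\le u_0$ we have $b(u)p(u)\le\beta up(0)$, which gives the upper bound.

On $[u_0,L]$, the logarithmic derivative of $sp(s)$ is
$$-\frac{\psi(s)-1}s\le-\frac\delta2v'(s)\le-\frac\delta{2\ell}.$$
For $u\in[u_0,L]$ it follows that
$$b(u)p(u)\le\gamma Lp(L)+L^{-1}\int_u^Lsp(s)\,ds\le C\gamma up(u).$$
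This proves (7).

*The tails.* Set $\mathbf b(x)=(b(x_1),\dots,b(x_d))$ and $H(x)=\sum_i\min\{x_i^2/L^2,1\}$. By the definition of $\zeta$ and by (7),
$$\sum_i\zeta(x_i)\ge H(x)-\tfrac14,\qquad|\mathbf b(x)-\gamma x|^2\le C\ell^2H(x).$$
Integration by parts in each coordinate gives
$$\int g^2\sum_i\zeta(x_i)\,d\nu=2\int g\,\mathbf b\cdot\nabla g\,d\nu.$$
Consequently
$$\|\sqrt Hg\|^2\le\tfrac14\|g\|^2+2\gamma\|g\|\,\|x\cdot\nabla g\|+C\ell\|\sqrt Hg\|\,\|\nabla g\|.$$
Young's inequality turns this into
$$\|\sqrt Hg\|^2\le\tfrac12\|g\|^2+C\gamma^2\|x\cdot\nabla g\|^2+C\ell^2\|\nabla g\|^2.$$
Outside $Q$ we have $H\ge1$. Add (6), absorb the term $\frac12\|g\|^2$, and use $\gamma\le C/\psi(R)$. ∎

To transfer this inequality to GPSS, we bound the effect of small radial and angular moves. A map $\Phi$ of $(0,\infty)$ acts on vectors by $\Phi(r\theta)=\Phi(r)\theta$.

**Lemma B.7.** *Let $\Phi$ be Lipschitz, with $\Phi'\ge1/2$ and $\varrho^{(1)}\circ\Phi\ge\varrho^{(1)}/e$. For all $f\in L^2(\nu)$,*
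$$\|f\circ\Phi\|\le C\|f\|,\qquad\|f\circ\Phi-f\|\le C\|f-U_Rf\|.$$

*Proof.* The first bound is a change of the radial variable. For the second, let $t<\varrho^{(1)}(x)/e$. Both $(x,t)$ and $(\Phi(x),t)$ lie below the graph of $\varrho^{(1)}$, and $U_Rf$ takes the same value at both points. Subtract this value from $f(x)$ and $f(\Phi(x))$, and integrate over these $(r,\theta,t)$. This gives
$$e^{-1}\|f\circ\Phi-f\|^2\le(2+4)\|f-U_Rf\|^2.\qquad∎$$

We use two families of such maps. The first consists of the contractions $r\mapsto e^{-s/d}r$ with $0\le s\le1$. They qualify because $\varrho$ is non-increasing along rays. The second is
$$\Phi_*(r)=\max\{r,(r+r_*)/2\},\qquad0<r_*\le\sqrt{(d-3)/M}.$$
Since $\sum_i\psi(r\theta_i)\le Mr^2$, the function $r^{d-3}\varrho(r\theta)$ is non-decreasing on $(0,r_*]$. So $\Phi_*$ qualifies as well, and moreover
$$(\Phi_*(r)/r)^2\varrho^{(1)}(x)\le\varrho^{(1)}(\Phi_*(x)).$$
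The differential of $\Phi_*$ has norm $\Phi_*(r)/r$. A change of variables therefore yields
$$\|\nabla(g\circ\Phi_*)\|^2\le2\int_{|x|\ge r_*/2}|\nabla g|^2d\nu,\qquad\|x\cdot\nabla(g\circ\Phi_*)\|\le C\|x\cdot\nabla g\|. \tag{8}$$

For angular moves, write $x_\omega=x\cos\omega+ry\sin\omega$. Let $z$ be a point of this circle, with unit tangent $\mathbf t$. The second derivative of $V$ with respect to arc length is
$$\mathbf t^T\nabla^2V(z)\,\mathbf t-\frac{z\cdot\nabla V(z)}{r^2}\in[-2M,M]. \tag{9}$$

**Lemma B.8.** *Let $\omega=\omega(r)\in[0,\pi]$ be measurable, with $r\omega(r)\le10$. Then*
$$\int\mathbb E_y\big[(f(x_\omega)-f(x))^2\min\{\varrho(x),\varrho(x_\omega)\}\big]dx\le C\|f-Af\|^2.$$

*Proof.* By (9), $\varrho\ge e^{-25M}\min\{\varrho(x),\varrho(x_\omega)\}$ on the arc from $x$ to $x_\omega$. Restrict to thresholds below $r^{d-1}$ times this bound. Restrict also to cut points outside the corresponding arc of directions, which have probability at least $1/2$. The two directions then lie in the same component, so $Af$ takes the same value at both.

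For fixed $r$, rotating the orthonormal pair $(\theta,y)$ by $\omega$ preserves both $\Pi$ and the uniform measure on such pairs. Subtract the common value of $Af$ from $f(x)$ and $f(x_\omega)$. The integral of $(f(x_\omega)-f(x))^2$ over the restricted set is then at most $4\|f-Af\|^2$. Integrating out the threshold and the cut point gives the claim. ∎

**Proposition B.9.** *For large $d$ and every bounded Lipschitz $f$, there is a bounded function $g$, locally Lipschitz on $\mathbb R^d\setminus\{0\}$, such that*
$$\|f-g\|^2+d^{-1}\|\nabla g\|^2+d^{-2}\|x\cdot\nabla g\|^2\le C\mathcal E(f).$$

*Proof. Angular smoothing.* Let $z=x+Z/\sqrt d$ and $\tilde z=|x|\,z/|z|$. Put $m=\min\{1,\varrho(\tilde z)/\varrho(x)\}$ and $\chi(u)=\min\{1,(3-u)_+\}$. Define
$$W(x)=\mathbb E[\chi(|z-x|)\,m],\qquad g_1(x)=\frac{\mathbb E[f(\tilde z)\,\chi(|z-x|)\,m]}{W(x)},$$
$$\Gamma(x)=\mathbb E\big[(f(\tilde z)-f(x))^2\,m\,\mathbf 1_{|z-x|\le3}\big].$$
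Condition on $Z\cdot\theta$ and $|Z|$. Then $\tilde z=x_\omega$, where $y$ is uniform and $\omega$ depends only on $r$. If $|z-x|\le3$, then $|\tilde z-x|\le6$ and so $r\omega\le3\pi<10$. Lemma B.8 gives
$$\int\Gamma\,d\nu\le C\mathcal E(f).$$

With probability at least $3/8$, both $|z-x|\le2$ and $y\cdot\nabla V(x)\le0$. On this event, (9) gives $m\ge e^{-50M}$. Hence $W\ge c$, and $(g_1-f)^2\le C\Gamma$. Writing the expectations as integrals in $z$ shows that $g_1$ is locally Lipschitz away from the origin.

Now differentiate these integrals in $x$ along a unit vector $\mathbf t\perp x$, staying on the sphere of radius $r$. The point $\tilde z$ does not change. The three factors of the weight behave as follows:

- the Gaussian density of $z$ has logarithmic derivative $\sqrt d\,\mathbf t\cdot Z$;
- the cutoff has derivative at most $1$ in absolute value;
- $|\partial_{\mathbf t}m|\le|\nabla V(x)|\,m\le C\sqrt d\,m$.

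The quotient rule and the Cauchy–Schwarz inequality give, almost everywhere,
$$|\partial_{\mathbf t}g_1(x)|\le C\sqrt d\;\mathbb E\big[|f(\tilde z)-g_1(x)|\,(1+|\mathbf t\cdot Z|)\,m\,\mathbf 1_{|z-x|\le3}\big]\le C\sqrt{d\,\Gamma(x)}.$$
With $\nabla_\perp$ denoting the part of the gradient orthogonal to $x$, we conclude that
$$\|f-g_1\|^2+d^{-1}\|\nabla_\perp g_1\|^2\le C\mathcal E(f).$$

*Radial smoothing.* Fix a smooth probability density $k$ with compact support in $(0,1)$, and set
$$g_2(x)=\int k(s)\,g_1(e^{-s/d}x)\,ds.$$
By the two bounds of Lemma B.7, $\|g_1(e^{-s/d}\,\cdot)-f\|^2\le C\mathcal E(f)$ for $0\le s\le1$. Integration by parts in $s$, together with $\int k'=0$, gives
$$x\cdot\nabla g_2(x)=d\int k'(s)\big(g_1(e^{-s/d}x)-f(x)\big)ds.$$
The first bound of Lemma B.7 also gives $\|\nabla_\perp g_2\|\le C\|\nabla_\perp g_1\|$. Altogether,
$$\|f-g_2\|^2+d^{-1}\|\nabla_\perp g_2\|^2+d^{-2}\|x\cdot\nabla g_2\|^2\le C\mathcal E(f).$$

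*Small radii.* Take $g=g_2\circ\Phi_*$ with $r_*=\sqrt{(d-3)/M}$. For $|x|\ge r_*/2$,
$$|\nabla g_2|^2\le|\nabla_\perp g_2|^2+Cd^{-1}|x\cdot\nabla g_2|^2.$$
The two gradient bounds now follow from (8). Finally, Lemma B.7 gives
$$\|f-g\|\le\|f-f\circ\Phi_*\|+\|(f-g_2)\circ\Phi_*\|\le C\sqrt{\mathcal E(f)}.\qquad∎$$

**Proof of Theorem 3.2.** Let $f$ be bounded and Lipschitz. Propositions B.6 and B.9, together with $R^2\ge cd$, give
$$\operatorname{Var}_\nu(f)\le2\|f-g\|^2+2\operatorname{Var}_\nu(g)\le C\Big(1+\frac{dR^2+d^2}{\psi(R)^2}\Big)\mathcal E(f)\le C\tau_d\,\mathcal E(f).$$
Both sides are continuous in $f\in L^2(\nu)$, so the inequality extends by density. Lemma B.4 gives the upper bound, and Theorem 3.1 gives the matching lower bounds. ∎

### B.3. Ideal Polar Slice Sampling

**Proof of Proposition 3.4.** Let $\Lambda=\log\varrho^{(1)}$. Then $\log T=\Lambda(X)-E$, where $E$ is a standard exponential variable independent of $X$. The PSS operator $f\mapsto\mathbb E[\mathbb E[f\mid T]\mid X]$ is self-adjoint and positive semi-definite. Its relaxation time is therefore
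$$\sup_f\frac{\operatorname{Var}_\nu(f)}{\mathcal D(f)},\qquad\text{where}\quad\mathcal D(f)=\|f-\mathbb E[f\mid T]\|^2\ge\|f-U_Rf\|^2.$$

*Upper bound.* For bounded $f$, write $\mathbb E[f\mid T]=F(\log T)$ and put
$$g(x)=\int k(s)F(\Lambda(x)-s)\,ds,\qquad\Gamma(x)=\int_0^\infty\big(F(\Lambda(x)-s)-f(x)\big)^2e^{-s}ds.$$
Then $\int\Gamma\,d\nu=\mathcal D(f)$ and $(g-f)^2\le C\Gamma$. Since $\int k'=0$, we also have $(\partial_ig)^2\le C\Gamma\,(\partial_i\Lambda)^2$. Here $\partial_i\Lambda=(d-1)x_i/|x|^2-v'(x_i)$. As $\psi$ is bounded,
$$\sum_i(1+x_i^2)(\partial_i\Lambda)^2\le Cd^2\qquad\text{for }|x|\ge1/2.$$

By (2), $\int_u^\infty p\le C(1+u)p(u)$ for $u\ge0$. Apply Lemma B.5 and tensorization to $\tilde g=g\circ\Phi_*$ with $r_*=1$. Using (8) on the unit ball, we get
$$\operatorname{Var}_\nu(\tilde g)\le C\int\sum_i(1+x_i^2)(\partial_i\tilde g)^2d\nu\le C\int_{|x|\ge1/2}\sum_i(1+x_i^2)(\partial_ig)^2d\nu\le Cd^2\mathcal D(f).$$
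Lemma B.7 gives $\|f-\tilde g\|^2\le C\mathcal D(f)$. Thus $\operatorname{Var}_\nu(f)\le Cd^2\mathcal D(f)$, and this extends to $L^2(\nu)$ by density.

*Lower bound.* Let $\psi_*=\sup\psi$ and fix $d\ge2\psi_*+2$. Suppose that $|x_1|\ge1$ and that all other coordinates lie in $[-1,1]$. Then (2) gives $\Lambda(x)\ge\frac d2\log|x_1|-C_d$, where $C_d$ may depend on $d$. Hence, for some $c_d>0$ and all large $s$,
$$\nu(\Lambda>s)\ge c_d\,e^{-2\psi_*s/d}.$$
There must therefore be arbitrarily large $s$ with
$$\nu(\Lambda>s+d)\ge e^{-3\psi_*}\nu(\Lambda>s).$$
Choose such an $s$ with $\nu(\Lambda>s)\le1/2$. Let $\phi$ rise linearly from $0$ to $1$ on $[s,s+d]$ and be constant on either side. For $f=\phi(\Lambda)$ we have $\operatorname{Var}_\nu(f)\ge c\,\nu(\Lambda>s)$, whereas
$$\mathcal D(f)\le\mathbb E\big(\phi(\Lambda(X))-\phi(\Lambda(X)-E)\big)^2\le2d^{-2}\nu(\Lambda>s).\qquad∎$$
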